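# The Exact Leading Constant for Learning from Noisy Examples: a Rate-Distortion Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Gentile and Helmbold showed that classification noise can add a factor $\log(1/\epsilon)$ to the number of examples needed for PAC learning. We determine the exact coefficient of this factor for every class of finite VC-dimension, both under each fixed distribution and in the distribution-free model. To first order, the sample size is the largest slope of a rate-distortion function divided by the Kullback-Leibler divergence of the noise.

## 1 Introduction

A class of VC-dimension $d$ can be learned to accuracy $\epsilon$ from $O(d/\epsilon)$ noise-free examples. Gentile and Helmbold [10, Theorem 6] proved that this fails when each label is flipped independently with probability $\eta$. For unions of $k$ intervals under the uniform distribution, they obtained the lower bound $\Omega\big(\frac{k}{\epsilon(1-2\eta)^2}\log\frac1\epsilon\big)$ when $\eta$ is bounded away from 0, and $\omega(k/\epsilon)$ when $\log(1/\eta)=o(\log(1/\epsilon))$. They asked which classes exhibit the extra logarithm.

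Massart and Nédélec [16] later proved matching bounds for classes that satisfy a richness condition. Raginsky and Rakhlin [20] tied the logarithm to Alexander's capacity, and Hanneke [11] tied it to the star number. Zhivotovskiy and Hanneke [24] gave an upper bound for every class in terms of local empirical entropy, and a lower bound under a regularity condition. For a fixed distribution, local entropy bounds go back to Le Cam and Birgé (see [4, 23]). All these results leave at least a constant factor undetermined.

In this paper we remove that factor, assuming only finite VC-dimension. Let $D=(1-2\eta)\ln\frac{1-\eta}{\eta}$. We define a quantity $\Lambda(\epsilon)$ that depends on the class and the distribution but not on the noise. We then show that the sample size is $\Lambda(\epsilon)/D$, up to arbitrarily small relative changes in this value and in $\epsilon$, and up to an additive term (Theorem 7). For fixed noise and confidence, the additive term is $O(\frac d\epsilon\ln\ln\frac1\epsilon)$. The leading term is the same at every confidence level.

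For unions of $k$ intervals this gives the sample size
$$(1+o(1))\,\frac{k\ln(1/\epsilon)}{\epsilon\,(1-2\eta)\ln\frac{1-\eta}{\eta}}$$
over the whole range $\log(1/\eta)=o(\log(1/\epsilon))$, uniformly in $k$ (Theorem 8).

In the distribution-free model, the coefficient that replaces $k$ is a simple combinatorial exponent, which we call the local density of the class (Theorem 9). This answers the question of [10] in quantitative form. The coefficient is $\lfloor n/2\rfloor$ for half-spaces in $\mathbb R^n$, and in general it need not be an integer.

The closest earlier results with sharp constants concern particular sparse problems: intervals and other shapes in Gaussian noise [2], sparse vectors [5], and weakly dense planted subgraphs [14]. The last paper also treats general planted families, up to a constant factor. The constant $D$ is the capacity per unit cost of the noise channel [22]. Our spread priors are a metric variant of Talagrand's spread measures [21], and our lower bound uses the posterior-sampling argument of [17, 14]. Rate-distortion functions were used for lower bounds on learning in [19].

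Section 2 fixes the notation and Section 3 develops the method. Section 4 proves the general bounds, and Section 5 evaluates them.

## 2 Preliminary definitions and notation

Logarithms are natural. The letter $K$ denotes a positive absolute constant that may change from line to line; in a hypothesis it is taken sufficiently large. We make the usual measurability assumptions.

Throughout, $\mathcal C$ is a concept class on $\mathcal X$ of finite VC-dimension $d\ge1$, and $P$ is a distribution on $\mathcal X$. A *hypothesis* is any measurable subset of $\mathcal X$. Distances and balls refer to $\rho(c,g)=P(c\triangle g)$.

In the *classification noise model* [1], each label of the target $c\in\mathcal C$ is flipped independently with probability $\eta\in(0,1/2)$. Put $\gamma=1-2\eta$, so that $D=\gamma\ln\frac{1-\eta}\eta$. The appendix verifies that
$$\gamma^2\ln(1/\eta)\le D\le6\gamma^2\ln(1/\eta).\tag{1}$$

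**Definition 1** *The sample size $m_P(\epsilon,\delta)$ is the least $m$ such that some randomized learning function, given $m$ independent noisy examples of any $c\in\mathcal C$, outputs a hypothesis within distance $\epsilon$ of $c$ with probability at least $1-\delta$. The function may depend on $\mathcal C,P,\eta,\epsilon,\delta$. The sample size $m^*(\epsilon,\delta)$ is defined in the same way, except that one function must work for all $P$.*

We use two kinds of samples $S$ of size $m$. In a *random* sample, the instances $X_i$ are independent draws from $P$. In a *listed* sample, they form a fixed list whose empirical distribution is $P$. Let $\sigma_i=1$ if the $i$th label is correct, and $\sigma_i=-1$ otherwise. Put
$$\hat P(F)=\frac1{m\gamma}\sum_{i=1}^m\sigma_i1_F(X_i),\qquad\lambda=mD.$$
Let $\mathcal M_g(S)$ be the probability of the observed labels, given the instances, if the target were $g$. When the target is $c$, direct calculation gives, for every fixed $g$ and $F$,
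$$\frac{\mathcal M_g(S)}{\mathcal M_c(S)}=e^{-\lambda\hat P(c\triangle g)},\qquad E\,e^{-\lambda\hat P(F)}=1.\tag{2}$$

The next lemma follows from the relative approximation theorem of Li, Long and Srinivasan [15]. Its proof is in the appendix.

**Lemma 1** *Let $P(A)\le r$, $0<\alpha\le\min(r,1)$, $\theta\in(0,1)$ and $u\ge1$. Consider a sample of either kind, where $\eta=0$ is also allowed, of size*
$$m\ge K\frac{d\ln(er/\alpha)+u}{\theta^2\gamma^2\alpha}.$$
*Each of the following holds with probability at least $1-e^{-u}$.*

*1. For a given class $\mathcal F$ of subsets of $A$ with VC-dimension at most $d$, all $F\in\mathcal F$ satisfy $|\hat P(F)-P(F)|\le\theta(P(F)+\alpha)$.*

*2. Every $\hat c\in\mathcal C$ that minimizes disagreements with the examples in $A$ satisfies $P((\hat c\triangle c)\cap A)\le\alpha$.*

We also use Haussler's bound [12]: under any distribution, a class of VC-dimension $d$ has a $\nu$-cover consisting of at most $(K/\nu)^d$ of its members, for every $\nu\in(0,1]$.

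## 3 The slope of the rate-distortion function and the method of spread priors

A *prior* is a finitely supported distribution $\pi$ on $\mathcal C$. For $\mathrm C\sim\pi$ put
$$r_\pi=\min_gE\rho(\mathrm C,g),\qquad R_\pi(\epsilon)=\inf\{I(\mathrm C;\mathrm G):E\rho(\mathrm C,\mathrm G)\le\epsilon\},$$
where $\mathrm G$ ranges over random hypotheses with finitely many values. Thus $r_\pi$ is the error achievable with no information, and $R_\pi(\epsilon)$ is the information needed to reach error $\epsilon$.

**Definition 2** *With $\sup\emptyset=0$, let*
$$\Lambda_P(\epsilon)=\sup_{\pi:\ r_\pi>\epsilon}\frac{R_\pi(\epsilon)}{r_\pi-\epsilon},\qquad\Lambda^*(\epsilon)=\sup_P\Lambda_P(\epsilon).$$

We drop the subscript $P$ when it is clear. The method of [10] divides the information needed by the information in one example, which is at most $Dr_\pi$. Definition 2 has $r_\pi-\epsilon$ in place of $r_\pi$, and we will see that this change makes the ratio exact. The link with learning is the following notion.

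**Definition 3** *A prior $\pi$ is $(t,W)$-spread about a hypothesis $h$ if $E_\pi e^{t(\rho(\mathrm C,h)-\rho(\mathrm C,g))}\le W$ for every hypothesis $g$.*

Suppose that $\pi$ is $(t,W)$-spread about $h$, that $\mathrm C\sim\nu\ll\pi$, and that $\mathrm G$ is a random hypothesis. The Donsker-Varadhan inequality, relative to the product of $\pi$ and the law of $\mathrm G$, gives
$$t\,E[\rho(\mathrm C,h)-\rho(\mathrm C,\mathrm G)]\le I(\mathrm C;\mathrm G)+\mathrm{KL}(\nu\|\pi)+\ln W.\tag{3}$$

The next lemma shows that every prior is a mixture of spread priors. Its first part is the classical optimality condition of rate-distortion theory [3].

**Lemma 2** *For every prior $\pi$ and $t>0$ there is a finitely supported distribution $\mu$ on hypotheses with the following properties. Put $z(c)=E_{g\sim\mu}e^{-t\rho(c,g)}$, and let $(\mathrm C,\mathrm G)$ have the law*
$$\pi(c)\,\mu(g)\,e^{-t\rho(c,g)}/z(c).\tag{4}$$

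*1. $E[e^{-t\rho(\mathrm C,g)}/z(\mathrm C)]\le1$ for every hypothesis $g$.*

*2. Given $\mathrm G=h$, the law of $\mathrm C$ is $(t,1)$-spread about $h$. Moreover, $I(\mathrm C;\mathrm G)\le t(r_\pi-E\rho(\mathrm C,\mathrm G))$.*

*3. If $t>\Lambda(\epsilon)$, then $E\,e^{(t-\Lambda(\epsilon))(\rho(\mathrm C,\mathrm G)-\epsilon)}\le1$.*

*Proof.* 1. The support of $\pi$ divides $\mathcal X$ into finitely many cells. Choose $\mu$ to maximize $E_\pi\ln z(\mathrm C)$ among distributions on unions of cells, and let $\phi(g)$ be the expectation in part 1. Differentiating in the direction of a point mass shows that $\phi(g)\le1$ for every union of cells.

Given any other $g$, form a random union $\tilde g$ by including each cell $B$ with probability $P(g\mid B)$. Then $E\rho(c,\tilde g)=\rho(c,g)$ on the support of $\pi$. By convexity, $\phi(g)\le E\phi(\tilde g)\le1$.

2. Since $E_\mu\phi=1$, we have $\phi=1$ on the support of $\mu$. Hence $\mathrm G\sim\mu$, and the law of $\mathrm C$ given $\mathrm G=h$ is $\pi_h(c)=\pi(c)e^{-t\rho(c,h)}/z(c)$. For $\pi_h$, the expectation in Definition 3 equals $\phi(g)\le1$.

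By (4), $I(\mathrm C;\mathrm G)=-tE\rho(\mathrm C,\mathrm G)-E\ln z(\mathrm C)$. The majority vote of $\pi$ attains $r_\pi$ and is a union of cells. Comparing $\mu$ with the point mass there gives $E\ln z(\mathrm C)\ge-tr_\pi$.

3. Write $\Lambda=\Lambda(\epsilon)$ and fix $h$. Let $\nu\ll\pi_h$ and $r=E_\nu\rho(\mathrm C,h)$. If $r>\epsilon$, then $R_\nu(\epsilon)\le\Lambda\cdot(r-\epsilon)$ because $r_\nu\le r$. So (3) yields
$$\mathrm{KL}(\nu\|\pi_h)\ge(t-\Lambda)(r-\epsilon).$$
This is trivially true when $r\le\epsilon$ as well. Now take $\nu(c)$ proportional to $\pi_h(c)e^{(t-\Lambda)(\rho(c,h)-\epsilon)}$. The inequality then says that the normalizing constant is at most 1. Average over $h$. □

We can now pass in both directions between $\Lambda$ and spread priors.

**Lemma 3** *Let $\theta\in(0,1/2]$.*

*1. If $0<t<\Lambda(\epsilon)$, there are a hypothesis $h$, a number $a\in[(1-\theta)\epsilon,1]$, and a prior supported on $\{c:a\le\rho(c,h)\le2a\}$ that is $\big(t,\frac{16a^2}{\theta\epsilon^2}\big)$-spread about $h$.*

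*2. If a prior is $(t,W)$-spread about $h$ and $r=E\rho(\mathrm C,h)>\epsilon$, then $\Lambda(\epsilon)\ge t-\frac{\ln W}{r-\epsilon}$.*

*3. Suppose that for each $a\in[(1-\theta)\epsilon,1]$, the concepts in any ball of radius $2a$ can be covered by $e^y$ balls of radius $\theta a$. Then*
$$\Lambda(\epsilon)\le\frac{y+K\ln(1/\theta)}{(1-\theta)^2\epsilon}.$$
*In particular, $\Lambda(\epsilon)\le Kd\ln(e/\epsilon)/\epsilon$ for $\epsilon\le1$.*

*Proof.* 1. Choose $\pi$ with $r_\pi>\epsilon$ and $R_\pi(\epsilon)>t(r_\pi-\epsilon)$, and apply Lemma 2. We claim that $\bar\rho=E\rho(\mathrm C,\mathrm G)$ exceeds $\epsilon$. Otherwise, use $\mathrm G$ with probability $(r_\pi-\epsilon)/(r_\pi-\bar\rho)$, and the majority vote with the remaining probability. This has error $\epsilon$ and information at most $t(r_\pi-\epsilon)$, a contradiction.

Hence some $\pi_h$ is $(t,1)$-spread about $h$ and has mean distance greater than $\epsilon$ from $h$. Put $a_j=2^j(1-\theta)\epsilon$. For some $j\ge0$, the shell $a_j\le\rho(c,h)<2a_j$ has $\pi_h$-probability at least $\theta4^{-j-1}$. If not, the mean distance would be at most
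$$(1-\theta)\epsilon+\sum_{j\ge0}2^{j+1}\epsilon\,\theta4^{-j-1}=\epsilon.$$
Condition on this shell and take $a=a_j$. The resulting prior is spread with $W=4^{j+1}/\theta\le16a^2/(\theta\epsilon^2)$.

2. By (3), $R_\pi(\epsilon)\ge t(r-\epsilon)-\ln W$. If the right side is not positive, the claim is trivial. Otherwise $\epsilon<r_\pi\le r$, and Definition 2 applies.

3. Take $t<\Lambda(\epsilon)$ and the prior of part 1. One covering ball has probability at least $e^{-y}$. Using its center as $g$ in Definition 3 gives
$$t(1-\theta)a\le y+\ln(16/\theta)+2\ln(a/\epsilon).$$
Now use $2\ln(a/\epsilon)\le a/\epsilon$ and $a\ge(1-\theta)\epsilon$. The last statement follows from Haussler's bound with $\theta=1/2$. □

Once a center $h$ is fixed, write $A_c=c\triangle h$. Our last tool says that it costs little to guess which part of a given set belongs to $A_c$.

**Lemma 4** *Let $P(B)\le r$ and $t>0$. There is a distribution $\nu_B$ on hypotheses such that, for all $c\in\mathcal C$,*
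$$e^{-tP(A_c\setminus B)}\le e^{J(tr)}E_{g\sim\nu_B}e^{-t\rho(c,g)},\qquad J(x)=Kd\ln(e+x/d).$$

*Proof.* We may assume $P(B)>0$. Let $\zeta=\min(d/t,r)$. By Haussler's bound for $P(\cdot\mid B)$, the sets $A_c\cap B$ have a $\zeta$-cover $\mathcal T$ of size at most $(Kr/\zeta)^d$. If $T\in\mathcal T$ is within $\zeta$ of $A_c\cap B$, then $\rho(c,h\triangle T)\le P(A_c\setminus B)+\zeta$. Take $\nu_B$ uniform on $\{h\triangle T:T\in\mathcal T\}$, and note that $t\zeta+\ln|\mathcal T|\le J(tr)$. □

We will use the estimate
$$J(xy)\le K\big(\sqrt{dx}+d\ln y\big)\qquad(x\ge d,\ y\ge1).\tag{5}$$

## 4 Bounding the sample size as a function of $\Lambda$

We compare the target with a concept drawn from the posterior. When $mD$ is below $\Lambda$, a spread prior makes their differences from the center nearly disjoint.

**Lemma 5** *Let $\theta\in(0,1/3]$ and $t<\Lambda((1+3\theta)\epsilon)$. If*
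$$K\frac{d+\ln\frac1{1-\delta}}{\theta^4\gamma^2\epsilon}\le m\le\frac{(1-\theta)t}D,$$
*then $m<m_P(\epsilon,\delta)$.*

*Proof.* Apply Lemma 3, part 1, at accuracy $(1+3\theta)\epsilon$. We get $h$, $a\ge(1+\theta)\epsilon$, and a prior $\pi$ that is $(t,W)$-spread with $W=16a^2/(\theta\epsilon^2)$. Draw $\mathrm C\sim\pi$, then a random sample $S$ of $\mathrm C$, then $\mathrm C'$ from the posterior. Write $A=A_{\mathrm C}$.

Suppose a learning function succeeds with $m$ examples. Given $S$ and the function's output, $\mathrm C$ and $\mathrm C'$ are i.i.d. By Jensen's inequality, both are within $\epsilon$ of the output with probability at least $(1-\delta)^2$. In that case
$$P(A\cap A_{\mathrm C'})=\tfrac12\big(P(A)+P(A_{\mathrm C'})-\rho(\mathrm C,\mathrm C')\big)\ge a-\epsilon\ge\theta a/2.$$

We now bound the probability of so large an overlap. By (2), the posterior probability of $c'$ is
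$$Z^{-1}\pi(c')\exp\big(\lambda\hat P(A\cap A_{c'})-\lambda\hat P(A_{c'}\setminus A)\big),\qquad Z=E_{c\sim\pi}\frac{\mathcal M_c(S)}{\mathcal M_h(S)}.$$
Define $u$ by $3e^{-u}=(1-\delta)^2$. Since $E[1/Z]=1$, we have $Z\ge e^{-u}$ except with probability $e^{-u}$.

Next apply Lemma 1 inside $A$, with $r=2a$, $\alpha=a$ and accuracy $\theta^2/12$. Except with probability $e^{-u}$, all $c'$ satisfy $\hat P(A\cap A_{c'})\le P(A\cap A_{c'})+\theta^2a/4$. Since $\lambda\le(1-\theta)t$, every $c'$ with overlap at least $\theta a/2$ then satisfies
$$\lambda\hat P(A\cap A_{c'})\le tP(A\cap A_{c'})-\theta^2ta/4.$$
Substitute these two bounds into the posterior and take expectations. The factor $e^{-\lambda\hat P(A_{c'}\setminus A)}$ has mean 1 by (2), so
$$3e^{-u}\le2e^{-u}+e^{u-\theta^2ta/4}\,E_{c\sim\pi}E_{c'\sim\pi}e^{tP(A_c\cap A_{c'})}.$$
We have $P(A_c\cap A_{c'})=\rho(c',h)-P(A_{c'}\setminus A_c)$. Lemma 4 with $B=A_c$, together with Definition 3, therefore bounds the inner expectation by $We^{J(2ta)}$. Hence
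$$\theta^2ta/4\le2u+J(2ta)+\ln(16/\theta)+2\ln(a/\epsilon).$$

On the other hand, (1) and the hypothesis give $ta\ge mDa\ge K'(d+u)a/(\theta^4\epsilon)$, with $K'$ as large as we wish. By (5), each of the four terms on the right is then less than $\theta^2ta/16$. This is a contradiction. □

When $mD$ is above $\Lambda(\epsilon)$, the posterior misses only about $\epsilon$ of the set $A_c$, whatever the prior.

**Lemma 6** *Let $\theta\in(0,1/10]$, $\epsilon\le\min(r,1)$ and $u\ge1$. Let $\mathcal C_0\subseteq\mathcal C$ be a finite class within distance $r$ of $h$. Suppose that*
$$m\ge\frac{\Lambda(\epsilon)}{(1-3\theta)D}\qquad\text{and}\qquad m\ge K\frac{d\ln(er/\epsilon)+u}{\theta^4\gamma^2\epsilon}.$$
*For either kind of sample, there is a randomized rule mapping $S$ to a distribution $q$ on $\mathcal C_0$ such that, for every target $c\in\mathcal C_0$, with probability at least $1-5e^{-u}$,*
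$$E_{c'\sim q}P(A_c\setminus A_{c'})\le(1+5\theta)\epsilon.\tag{6}$$

*Proof.* It is enough to consider rules that see only the labels and the cells of $\mathcal C_0$ containing the instances. Also, $q$ matters only through the set of targets that satisfy (6). The game between rule and target is therefore finite. By the minimax theorem, it suffices to prove the claim for a target drawn from an arbitrary known prior $\pi$ on $\mathcal C_0$. We take $q$ to be the posterior.

Put $t=(1-2\theta)\lambda$, so that $t-\Lambda(\epsilon)\ge\theta\lambda$, and put $J=J(\lambda r)$. The second hypothesis, (1) and (5) give
$$2u+J\le\theta^2\lambda\epsilon.\tag{7}$$
Draw $(\mathrm C,\mathrm G)$ from (4). Given $\mathrm C$, draw $S$ independently of $\mathrm G$. Write $A=A_{\mathrm C}$, $A'=A_{c'}$, $\mathcal M_\pi=E_{c\sim\pi}\mathcal M_c$, and
$$Z=\mathcal M_\pi(S)/\mathcal M_{\mathrm C}(S)=E_{c'\sim\pi}e^{-\lambda\hat P(A\triangle A')}.$$
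We establish five inequalities, each of which adds at most $e^{-u}$ to the failure probability.

(a) By Lemma 2, part 3, Markov's inequality and (7),
$$\rho(\mathrm C,\mathrm G)\le\epsilon+u/(\theta\lambda)\le(1+\theta)\epsilon.$$

(b) Given a pair satisfying (a), Lemma 1 for the single set $\mathrm C\triangle\mathrm G$ yields
$$\hat P(\mathrm C\triangle\mathrm G)\le\rho(\mathrm C,\mathrm G)+3\theta^2\epsilon.$$

(c) Consider the variable $z(\mathrm C)e^{t\rho(\mathrm C,\mathrm G)}\mathcal M_{\mathrm G}(S)/\mathcal M_\pi(S)$. By (4), its mean given the instances is $\sum_{\text{labels}}\sum_{c,g}\pi(c)\mu(g)\mathcal M_c\mathcal M_g/\mathcal M_\pi=1$. Markov's inequality and (2) give
$$\ln Z\ge\ln z(\mathrm C)+t\rho(\mathrm C,\mathrm G)-\lambda\hat P(\mathrm C\triangle\mathrm G)-u.$$

(d) By Lemma 1 inside $A$, all $c'$ satisfy
$$\hat P(A\setminus A')\ge(1-\theta^2)P(A\setminus A')-\theta^2\epsilon.$$

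(e) For fixed $c'$, Lemma 4 with $B=A'$ and Lemma 2, part 1, give $E[e^{-tP(A\setminus A')}/z(\mathrm C)]\le e^J$. By (2) and Markov's inequality,
$$E_{c'\sim\pi}\exp\big(-tP(A\setminus A')-\lambda\hat P(A'\setminus A)\big)\le e^{u+J}z(\mathrm C).$$

Assume that all five hold. From (a), (b) and (c),
$$\ln Z\ge\ln z(\mathrm C)-(2\theta+5\theta^2)\lambda\epsilon-u.$$
Put $s=(1-\theta^2)\lambda-t=(2\theta-\theta^2)\lambda$. Since $q(c')=\pi(c')e^{-\lambda\hat P(A\triangle A')}/Z$, inequalities (d) and (e) give
$$Z\,E_{c'\sim q}e^{sP(A\setminus A')}\le e^{\theta^2\lambda\epsilon+u+J}z(\mathrm C).$$
Dividing by $Z$ cancels $z(\mathrm C)$. By Jensen's inequality and (7),
$$E_{c'\sim q}P(A\setminus A')\le\frac{(2\theta+6\theta^2)\lambda\epsilon+2u+J}s\le\frac{2+7\theta}{2-\theta}\,\epsilon\le(1+5\theta)\epsilon.\qquad\square$$

We can now prove the main result.

**Theorem 7** *Let $\mathcal C$ have VC-dimension $d$ and let $P$ be any distribution. Let $\epsilon,\eta,\theta\in(0,1/2)$ and $\delta\in(0,1)$, and put $L=2+\frac{\ln(1/\epsilon)}{\ln(1/\eta)}$.*

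*1. The following holds, and so does the same bound for $m^*$ and $\Lambda^*$:*
$$m_P(\epsilon,\delta)\ge(1-\theta)\frac{\Lambda_P((1+\theta)\epsilon)}D-K\frac{d+\ln\frac1{1-\delta}}{\theta^4(1-2\eta)^2\epsilon}.$$

*2. When $P$ is known,*
$$m_P(\epsilon,\delta)\le(1+\theta)\frac{\Lambda_P((1-\theta)\epsilon)}D+K\frac{d\ln L+\ln\frac1\delta}{\theta^4(1-2\eta)^2\epsilon}.$$

*3. Part 2 also holds for $m^*$ and $\Lambda^*$, with $L$ replaced by $2+\ln(1/\epsilon)$.*

*Proof.* 1. Let $0<t<\Lambda_P((1+\theta)\epsilon)$, and apply Lemma 5 with $\theta/3$ and $m=\lfloor(1-\theta/3)t/D\rfloor$. Either $m_P\ge m+1$, or $t/D$ is at most the subtracted term. Let $t$ increase to its limit. The bound for $m^*$ follows from $m^*\ge\sup_Pm_P$.

In parts 2 and 3 we may rescale the parameters. It thus suffices, for $\theta\le1/10$, to reach error $(1+K\theta)\epsilon$ with failure probability $K\delta$, using $(1+K\theta)\Lambda(\epsilon)/D$ examples plus the additive term. Each stage below uses fresh examples.

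2. We may assume that $\mathcal C$ is finite. Indeed, if $m$ is the claimed sample size, replace $\mathcal C$ by a finite $\min(\theta\epsilon,\delta/m)$-cover. This increases neither $d$ nor $\Lambda$. It moves the target by at most $\theta\epsilon$, and changes the sample with probability at most $\delta$.

We first describe a *refinement step*. Suppose we hold $h$ with $\rho(c,h)\le r$, where $r\ge\epsilon$. Apply Lemma 6 to the concepts within distance $r$ of $h$, and put
$$U=\{x:\Pr\nolimits_{c'\sim q}(x\in A_{c'})\ge\theta\}.$$
Then
$$P(U)\le\frac{E_qP(A_{c'})}\theta,\qquad P(A_c\setminus U)\le\frac{E_qP(A_c\setminus A_{c'})}{1-\theta}.\tag{8}$$
So $P(U)\le r/\theta$, and by (6) the error of $h$ outside $U$ is at most $(1+K\theta)\epsilon$.

Keep $h$ outside $U$, and minimize disagreements inside $U$, using Lemma 1, part 2, with $\alpha=\theta\epsilon$. With probability at least $1-6e^{-u}$, the resulting hypothesis has error at most $(1+K\theta)\epsilon$. The number of examples used is at most
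$$(1+K\theta)\frac{\Lambda(\epsilon)}D+K\frac{d\ln(er/\epsilon)+u}{\theta^4\gamma^2\epsilon}.\tag{9}$$

It remains to find a starting hypothesis. With accuracy $a/2$ and $\theta$ a small absolute constant, the refinement step reduces the radius from $2a$ to $a$. By Lemma 3, part 3, and (1), its cost for $\epsilon\le a<1$ is at most $K(dL+u)/(\gamma^2a)$.

Start from any hypothesis. Run this step for those $a=2^jL\epsilon$, $j\ge0$, that are below 1, in decreasing order, with $u=j+\ln(e/\delta)$. The costs sum to at most $K(d+\ln(1/\delta))/(\gamma^2\epsilon)$, and the failure probabilities to at most $K\delta$. We now hold a hypothesis within distance $L\epsilon$ of the target. A final step with $r=L\epsilon$ and $u=\ln(e/\delta)$ proves part 2.

3. Put $u=\ln(e/\delta)$ and $r=\epsilon\ln(e/\epsilon)\le1$. By Lemma 1, part 2, with $A=\mathcal X$ and $\alpha=r$, we obtain $h$ with $\rho(c,h)\le r$ from $K(d+u)/(\gamma^2\epsilon)$ examples.

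Next draw as many examples as Lemma 6 requires for $\Lambda^*(\epsilon)$ and radius $2r$. Let $Q$ be the empirical distribution of their instances. By Lemma 1 with $\eta=0$, except with probability $2e^{-u}$, all $c'\in\mathcal C$ satisfy
$$|Q(A_{c'})-P(A_{c'})|\le\tfrac12(P(A_{c'})+r),\qquad(1-\theta)P(A_c\setminus A_{c'})\le Q(A_c\setminus A_{c'})+\theta\epsilon.\tag{10}$$

Among the concepts with $Q(A_{c'})\le2r$, choose one for each labeling they induce on these instances, and call this finite class $\mathcal C_0$. By (10), the target's labeling is represented. Conditionally on the instances, our examples form a listed sample for the known distribution $Q$, and $\Lambda_Q\le\Lambda^*$. Lemma 6 therefore produces $q$ with $E_qQ(A_c\setminus A_{c'})\le(1+5\theta)\epsilon$.

By (10), $E_qP(A_c\setminus A_{c'})\le(1+K\theta)\epsilon$ and $E_qP(A_{c'})\le5r$. Define $U$ and finish as in the refinement step, using (8). The total cost is bounded by (9) with $\Lambda^*$, and no stage uses knowledge of $P$. □

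Fix $\mathcal C,P,\eta$ and $\delta$. Letting $\epsilon\to0$ and then $\theta\to0$ in Theorem 7 shows that
$$\frac{\epsilon D\,m_P(\epsilon,\delta)}{\ln(1/\epsilon)}\qquad\text{and}\qquad\frac{\epsilon\,\Lambda_P(\epsilon)}{\ln(1/\epsilon)}\tag{11}$$
have the same upper limit and the same lower limit. This also holds for $m^*$ and $\Lambda^*$.

## 5 Applications

Theorem 7 reduces the computation of the leading constant to a problem without noise. We solve that problem in three settings, using Lemma 3 each time.

### 5.1 Unions of intervals

**Theorem 8** *Let $\mathcal C$ be the class of unions of at most $k$ intervals in $[0,1]$, let $P$ be uniform, and fix $\delta\in(0,1)$. Let $\epsilon\to0$, where $k$ and $\eta$ may vary with $\epsilon$ subject to $\ln(1/\eta)=o(\ln(1/\epsilon))$. Then*
$$m_P(\epsilon,\delta)=(1+o(1))\frac{k\ln(1/\epsilon)}{\epsilon\,(1-2\eta)\ln\frac{1-\eta}\eta}.$$

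*Proof.* Here $d=2k$ and $L\to\infty$. By (1), the claimed main term is at least $k(L-2)/(6\gamma^2\epsilon)$, so the additive terms of Theorem 7 are negligible for fixed $\theta$. It suffices to show that $\Lambda(\epsilon)=(1+o(1))k\ln(1/\epsilon)/\epsilon$ uniformly in $k$.

For the lower bound we use the block construction of [10]. Let $T=\lceil1/\epsilon\rceil-1$, and divide $[0,1]$ into $k$ blocks of $T$ cells, each cell of length $w=1/(kT)$. The prior picks one cell from each block, uniformly and independently.

We claim that this prior is $(t,1)$-spread about $\emptyset$ when $e^{tw}=T-1$. By convexity, it is enough to test unions of cells $g$. The expectation in Definition 3 factors over the blocks. If $g$ contains $l$ cells of a block, that block contributes
$$\tfrac lTe^{tw(2-l)}+\big(1-\tfrac lT\big)e^{-twl}.$$
This equals 1 for $l\le1$ and is at most 1 for $l\ge2$. Since $kw>\epsilon$, Lemma 3, part 2, gives $\Lambda(\epsilon)\ge kT\ln(T-1)$.

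For the upper bound, take a ball of radius $2a$ and round all endpoints to a grid of $N=\lceil k/(\theta a)\rceil$ equal cells. This moves each concept by at most $\theta a$. The rounded concepts are binary words, which we pad with a zero at each end. Each word has at most $2k$ changes, and any two differ in at most $s=\lfloor10k/\theta\rfloor$ positions.

Fix one word $c_0$, and split the positions where another word $c$ differs from it into maximal runs. Call a run *free* if $c_0$ is constant on the run and its two neighbors. A free run accounts for two changes of $c$, so there are at most $k$ free runs. Every other run contains or borders a change of $c_0$, and is determined by its extent on the two sides of that change.

Thus $c$ is determined by at most $k$ starting positions and by $5k$ nonnegative integers with sum at most $s$. The number of words is at most
$$\Big(\frac{eN}k\Big)^k\binom{s+5k}{5k}\le a^{-k}(K/\theta)^{6k}.$$
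Lemma 3, part 3, gives $\epsilon\Lambda(\epsilon)\le(1-\theta)^{-2}k\big(\ln(1/\epsilon)+K\ln(1/\theta)\big)$, and $\theta$ is arbitrary. □

This replaces parts 1 and 2 of [10, Theorem 6] by a single asymptotic equality. Since $\delta$ is arbitrary, the threshold is sharp. With 99% of this sample size the best worst-case success probability tends to 0, and with 101% it tends to 1.

### 5.2 Arbitrary classes under an unknown distribution

**Definition 4** *Let $\Gamma(N,s)$ be the largest number of distinct sets $(c\triangle h)\cap Y$ of size at most $s$, with $c\in\mathcal C$, over all hypotheses $h$ and all sets $Y$ of at most $N$ points. The* local density *of $\mathcal C$ is*
$$\kappa(\mathcal C)=\sup_s\ \limsup_{N\to\infty}\frac{\ln\Gamma(N,s)}{\ln N}.$$

For $h=\emptyset$, such counts are known in computational geometry as shallow-cell complexity (see [18]). Sauer's lemma gives $\kappa\le d$.

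**Theorem 9** *For every class of finite VC-dimension, every $\eta\in(0,1/2)$ and every $\delta\in(0,1)$,*
$$\limsup_{\epsilon\to0}\frac{\epsilon\,m^*(\epsilon,\delta)}{\ln(1/\epsilon)}=\frac{\kappa(\mathcal C)}{(1-2\eta)\ln\frac{1-\eta}\eta}.$$
*The equality also holds with $\liminf$ in place of $\limsup$, both here and in Definition 4.*

*Proof.* By (11), it suffices to compare $\epsilon\Lambda^*(\epsilon)$ with $\ln\Gamma$.

The upper bound uses a form of the shallow packing argument [18]. Fix $P$ and a ball of radius $2a$ about $h$, with $\epsilon/2\le a\le1$. Let $\mathcal F$ be a maximal family of concepts in the ball with pairwise distances greater than $\theta a$. Then $\mathcal F$ is a $\theta a$-cover of the concepts in the ball.

The one-inclusion algorithm [13] has expected error at most $2d/N$ on $N$ noise-free examples. Take $N=\lceil16d/(\theta a)\rceil$. For each target $c\in\mathcal F$, Markov's inequality shows that, with probability at least $1/2$, the error is at most $\theta a/2$ and at most $8aN\le136d/\theta$ instances fall in $A_c$.

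Some sequence of instances therefore has both properties for half of $\mathcal F$. These concepts label the sequence differently, since one output cannot be within $\theta a/2$ of two of them. Lemma 3, part 3, now gives
$$\epsilon\Lambda^*(\epsilon)\le(1-\theta)^{-2}\Big(\ln\Gamma\big(\lceil\tfrac{32d}{\theta\epsilon}\rceil,\tfrac{136d}\theta\big)+K\ln\tfrac1\theta\Big).\tag{12}$$

For the lower bound, fix $s$ and put $N=\lfloor1/(2\epsilon)\rfloor$. Take $Y$, $h$ and concepts attaining $\Gamma(N,s)$, and fix $x_0\in Y$. Keep at least half of the concepts, all agreeing at $x_0$, and redefine $h$ to agree with them there. Then keep at least a fraction $1/(s+1)$ of these, all having the same size $j=|A_c\cap Y|$.

As in [8], color $Y\setminus\{x_0\}$ at random with $j$ colors. Each set $A_c\cap Y$ receives all the colors with probability $j!/j^j\ge e^{-s}$. So there are color classes $Y_1,\dots,Y_j$ and
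$$M\ge\frac{\Gamma(N,s)}{2(s+1)e^s}$$
concepts whose sets are distinct tuples $(x_1,\dots,x_j)\in Y_1\times\dots\times Y_j$. We may assume $\ln M>s$, since otherwise (13) below is trivial.

Draw one of these tuples uniformly, and define its *type* by
$$w_i=\lfloor-\ln\Pr(x_i\mid x_1,\dots,x_{i-1})\rfloor,\qquad i=1,\dots,j.$$
The conditional probabilities multiply to $1/M$. Hence $0\le w_i\le\ln M$ and $w=\sum_iw_i\ge\ln M-s$. Fix a type of probability at least $(1+\ln M)^{-s}$, and let $\pi$ be uniform on the concepts of that type.

Put $t=w/((1+\theta)\epsilon)$. Let $P$ give mass $w_i/t\le2\epsilon$ to each point of $Y_i$, and the remaining mass to $x_0$. Every concept in the support of $\pi$ is then at distance $(1+\theta)\epsilon$ from $h$.

To see that $\pi$ is spread, fix $g$ and let $I(c)=\{i:(g\triangle h)\cap Y_i=\{x_i\}\}$. No other color class contributes positively to $\rho(c,h)-\rho(c,g)$, so
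$$t(\rho(c,h)-\rho(c,g))\le\sum_{i\in I(c)}w_i.$$
Fix a set $I$ and reveal the uniform tuple one coordinate at a time. For the tuple to have the chosen type and $I(c)=I$, each coordinate $i\in I$ must take one prescribed value, and that value must have conditional probability at most $e^{-w_i}$. This event therefore has probability at most $\exp(-\sum_{i\in I}w_i)$.

Summing over $I$ and conditioning on the type shows that $\pi$ is $(t,(2+2\ln M)^s)$-spread about $h$. By Lemma 3, part 2,
$$\epsilon\Lambda^*(\epsilon)\ge\frac{\ln M-s}{1+\theta}-\frac{s\ln(2+2\ln M)}\theta.\tag{13}$$
The last term is $O(\ln\ln(1/\epsilon))$, because $M\le N^s$.

Finally, divide (12) and (13) by $\ln(1/\epsilon)$ and let $\epsilon\to0$. In both bounds the first argument of $\Gamma$ runs through all large integers, and its logarithm is $(1+o(1))\ln(1/\epsilon)$. Taking the supremum over $s$ and letting $\theta\to0$ proves both statements. □

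Here are two examples in which the limit exists.

*Half-spaces in $\mathbb R^n$, $n\ge2$, have $\kappa=\lfloor n/2\rfloor$.* Any $\lfloor n/2\rfloor$ points of the moment curve can be cut off from the rest by a half-space, which gives the lower bound. For the upper bound, doubling $s$ lets us take $h$ to be a half-space $\{x:\langle v,(x,1)\rangle\ge0\}$ whose boundary avoids $Y$. Map each $x\in Y$ to $(x,1)/\langle v,(x,1)\rangle$. The images lie in an $n$-dimensional affine space, where each set $(c\triangle h)\cap Y$ is cut off by a half-space. Clarkson and Shor [6] showed that $N$ points in $\mathbb R^n$ have $O(N^{\lfloor n/2\rfloor})$ such subsets of bounded size. Hence
$$m^*(\epsilon,\delta)=(1+o(1))\frac{\lfloor n/2\rfloor\ln(1/\epsilon)}{\epsilon D}.$$

*A class with $\kappa=3/2$.* Take as concepts the edges of the disjoint union of all finite graphs without 4-cycles. The largest such graph on $N$ vertices has $\Theta(N^{3/2})$ edges [9]. So the class induces $O(N^{3/2})$ labelings on any $N$ points, and this order is attained with $h=\emptyset$ and $s=2$.

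### 5.3 Boxes under the uniform distribution

Under a natural distribution, the coefficient can be far below the VC-dimension. Axis-parallel boxes in $\mathbb R^n$ have $d=2n$, yet under the uniform distribution their coefficient does not depend on $n$.

**Theorem 10** *For axis-parallel boxes in $[0,1]^n$, uniform $P$, and fixed $n,\eta,\delta$,*
$$m_P(\epsilon,\delta)=(1+o(1))\frac{\ln(1/\epsilon)}{\epsilon D}.$$

*Proof.* The lower bound on $\Lambda$ is the construction of Theorem 8 with $k=1$, applied in the first coordinate.

For the upper bound, consider the boxes in a ball of radius $2a$. Fix one of them, $c_0$, with volume $V$ and sides $s_i$. All the others are within $4a$ of $c_0$. Constants below may depend on $n$ and $\theta$.

Suppose $V>8a$. Each box meets $c_0$ in volume at least $V/2$, so its endpoints in coordinate $i$ are within $8as_i/V$ of those of $c_0$. Rounding them to a grid whose width is a small multiple of $as_i/V$ gives a $\theta a$-cover of size $O(1)$.

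Suppose $V\le8a$, so that all volumes are at most $12a$. Boxes of volume at most $\theta a$ are covered by $\emptyset$. The others have sides in $[\theta a,1]$, and so fall into $O(\ln^n(2/a))$ dyadic shapes. For each shape, rounding to a grid whose widths are small multiples of the sides gives a $\theta a$-cover of size $O(1/a)$.

Now apply Lemma 3, part 3, with $y=\ln(1/\epsilon)+O(\ln\ln(1/\epsilon))$, and use (11). □

## 6 Conclusions and open problems

The logarithmic cost of classification noise splits exactly into two factors. The class and the distribution enter through $\Lambda$, and the noise enters through $D$.

Our bounds do not identify the leading constant when $\Lambda/D$ is no larger than the additive term, as happens when $\eta$ is polynomially small in $\epsilon$. The factor $\theta^{-4}$ has not been optimized, and the second-order term remains open. Our learning functions know $\eta$ and need not be efficient. It would be interesting to know whether the same constant is attainable when the flip probability varies with the instance and is only bounded by $\eta$.

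## References

[1] D. Angluin, P. Laird, "Learning from noisy examples", *Machine Learning*, vol. 2, 1988.

[2] E. Arias-Castro, D. Donoho, X. Huo, "Near-optimal detection of geometric objects by fast multiscale methods", *IEEE Trans. Inf. Th.*, vol. 51, 2005.

[3] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[4] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation", *Z. Wahrsch. Verw. Gebiete*, vol. 65, 1983.

[5] C. Butucea, M. Ndaoud, N. Stepanova, A. Tsybakov, "Variable selection with Hamming loss", *Ann. Statist.*, vol. 46, 2018.

[6] K. Clarkson, P. Shor, "Applications of random sampling in computational geometry, II", *Discrete Comput. Geom.*, vol. 4, 1989.

[7] M. Csikós, N. Mustafa, "Optimal approximations made easy", *Inf. Proc. Lett.*, 2022; arXiv:2008.08970.

[8] P. Erdős, D. Kleitman, "On coloring graphs to maximize the proportion of multicolored k-edges", *J. Combin. Theory*, vol. 5, 1968.

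[9] P. Erdős, A. Rényi, V. Sós, "On a problem of graph theory", *Studia Sci. Math. Hungar.*, vol. 1, 1966.

[10] C. Gentile, D. Helmbold, "Improved lower bounds for learning from noisy examples: an information-theoretic approach", in *Proc. COLT*, 1998.

[11] S. Hanneke, "Refined error bounds for several learning algorithms", *J. Mach. Learn. Res.*, vol. 17, 2016.

[12] D. Haussler, "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension", *J. Combin. Theory A*, vol. 69, 1995.

[13] D. Haussler, N. Littlestone, M. Warmuth, "Predicting {0,1}-functions on randomly drawn points", *Information and Computation*, vol. 115, 1994.

[14] D. Lee, F. Pernice, A. Rajaraman, I. Zadik, "The fundamental limits of recovering planted subgraphs", arXiv:2503.15723, 2025.

[15] Y. Li, P. Long, A. Srinivasan, "Improved bounds on the sample complexity of learning", *J. Comput. System Sci.*, vol. 62, 2001.

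[16] P. Massart, É. Nédélec, "Risk bounds for statistical learning", *Ann. Statist.*, vol. 34, 2006.

[17] E. Mossel, J. Niles-Weed, N. Sun, I. Zadik, "A second moment proof of the spread lemma", preprint, 2022.

[18] N. Mustafa, "A simple proof of the shallow packing lemma", *Discrete Comput. Geom.*, vol. 55, 2016.

[19] M. Nokleby, A. Beirami, R. Calderbank, "Rate-distortion bounds on Bayes risk in supervised learning", arXiv:1605.02268, 2016.

[20] M. Raginsky, A. Rakhlin, "Lower bounds for passive and active learning", in *Proc. NIPS*, 2011.

[21] M. Talagrand, "Are many small sets explicitly small?", in *Proc. STOC*, 2010.

[22] S. Verdú, "On channel capacity per unit cost", *IEEE Trans. Inf. Th.*, vol. 36, 1990.

[23] Y. Yang, A. Barron, "Information-theoretic determination of minimax rates of convergence", *Ann. Statist.*, vol. 27, 1999.

[24] N. Zhivotovskiy, S. Hanneke, "Localization of VC classes: beyond local Rademacher complexities", *Theor. Comp. Sc.*, vol. 742, 2018.

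## A Appendix

*Proof of Lemma 1*

We use the following theorem of [15]; see [7] for sampling without replacement. Let $\nu,\tau\in(0,1]$ and $n\ge K(d\ln(e/\nu)+u)/(\tau^2\nu)$. Draw $n$ points independently from $Q$, or without replacement from a list with empirical distribution $Q$. With probability at least $1-e^{-u}$, their empirical distribution $Q_n$ satisfies $|Q_n(F)-Q(F)|\le\tau(Q(F)+\nu)$ for all $F$ in a given class of VC-dimension at most $d$.

The argument discards a bounded number of bad events. By enlarging $K$, we make their total probability at most $e^{-u}$. Put $\tau=\theta\gamma/11$.

We first localize the theorem to $A$. Enlarge $A$, if necessary, so that $\alpha\le P(A)\le2r$. For a list, treat the entries as distinct points and add entries, each of mass $1/m\le\alpha$. For independent draws, first attach an independent uniform coordinate to each point.

Consider $n\ge m/4$ points drawn from $P$ in either way. By Chernoff's bound, the number that fall in $A$ lies between $(1-\tau)nP(A)$ and $(1+\tau)nP(A)$. Given this number, they are drawn in the same way from $P(\cdot\mid A)$. The theorem with $\nu=\alpha/P(A)$ then gives
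$$|P_n(F)-P(F)|\le3\tau(P(F)+\alpha)\qquad\text{for all }F\in\mathcal F.\tag{14}$$

Let $m_+$ be the number of correctly labeled examples, $P_+$ the empirical distribution of their instances, and $P_m$ that of all instances. Then
$$\gamma\hat P=2\frac{m_+}mP_+-P_m.$$
By Hoeffding's inequality, $|m_+/m-(1-\eta)|\le\tau$, and so $m_+\ge m/4$. Given $m_+$, the correctly labeled instances are independent draws in a random sample, and draws without replacement in a listed sample. So (14) applies to $P_+$. It also applies to $P_m$, which equals $P$ for a listed sample. Hence
$$\gamma|\hat P(F)-P(F)|\le(6+2+3)\,\tau\,(P(F)+\alpha),$$
which is part 1.

For part 2, apply part 1 with accuracy $1/2$ to the sets $(c'\triangle c)\cap A$. The set $F=(\hat c\triangle c)\cap A$ has $\hat P(F)\le0$. Thus $P(F)\le(P(F)+\alpha)/2$, that is, $P(F)\le\alpha$. □

*Proof of (1)*

Put $\ell=\ln\frac{1-\eta}\eta=\ln\frac{1+\gamma}{1-\gamma}$, so that $D=\gamma\ell$. If $\eta\ge1/4$, then $2\gamma\le\ell\le4\gamma$ and $\ln2\le\ln(1/\eta)\le\ln4$. If $\eta<1/4$, then
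$$\gamma\ln(1/\eta)\le\ln(1/\eta)-2\eta\le\ell\le\ln(1/\eta)\le2\gamma\ln(1/\eta).$$
Both cases give (1). □
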